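\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\xs}{x_{k+1/2}^{\ast}}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Unconditional existence for the Lagrange multiplier approach]{Unconditional existence and convergence of the Lagrange multiplier approach for gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lagrange multiplier approach of Cheng, Liu, and Shen reproduces the dissipation law of a gradient flow at the price of one scalar nonlinear equation per step.
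For a general splitting of the energy, this equation is known to be solvable only when the step size is small and the time derivative of the nonlinear energy does not vanish.
We show how to remove both restrictions without altering the equations of the scheme.
We first characterize the nonlinear energies for which the basic scheme is solvable for all step sizes, mobilities, and quadratic parts.
We then prove that every energy that is bounded below and has a Lipschitz gradient admits a fixed splitting for which the numerical solution exists at all steps, whatever the step size.
This solution converges with order $1/2$, which is sharp in general.
If the Hessian is also Lipschitz, an explicit predictor retains unconditional existence and gives second order convergence along every trajectory, with no nondegeneracy condition.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

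We study time discretizations of the gradient flow
\begin{equation}\label{eq:GF}
 \dot x=-D\nabla V(x),\qquad x(0)=x_0\in\RR^n .
\end{equation}
Here $V:\RR^n\to\RR$ is differentiable, and the possibly nonsymmetric matrix $D$ satisfies $\ip{x}{Dx}>0$ for $x\ne0$.

The energy $V$ decreases along the flow, and it is desirable that a numerical method should inherit this property.
Discrete gradient methods~\cite{G1996} do so, but they generally lead to a nonlinear system in $n$ unknowns.
The Lagrange multiplier approach of Cheng, Liu, and Shen~\cite{CLS2020} is less expensive.
It starts from a splitting
\begin{equation}\label{eq:split}
 V(x)=\tfrac12\ip{x}{Qx}+E(x),\qquad Q=Q^\top,
\end{equation}
evaluates $\nabla E$ at an explicit predictor, and multiplies the result by a scalar chosen to enforce the dissipation law.
Only the equation for this scalar is nonlinear.

Whether that equation has a root has turned out to be a delicate question.
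The known answers involve
\begin{equation}\label{eq:S}
 S(x):=\ip{\nabla E(x)}{D\nabla V(x)},
\end{equation}
which equals $-\frac{\rd}{\rd t}E(x(t))$ along the flow.
Onuma and Sato~\cite{OS2021} took the current point $x_k$ as the predictor and proved existence when $S(x_k)\ne0$ and the step size $h$ is below a threshold depending on $x_k$.
When $S(x_k)=0$, they perturb the splitting for that step.
They obtained existence for all $h$ in the case $Q=0$, and left other predictors as an open problem.
Cheng, Shen, and Wang~\cite{CSW2024} analyzed a second order scheme for the Cahn--Hilliard equation.
They proved local unique solvability and optimal error bounds when $|S|\ge\gamma>0$ along the exact solution and $h$ is small, in particular $h\le(\gamma/4)^4$.
However, $E$ need not be monotone in time, so $S$ may well vanish.

Most subsequent remedies change the scheme.
One can switch the multiplier off at some steps~\cite{CSW2024,LZL2023}, impose dissipation through a Karush--Kuhn--Tucker condition~\cite{CWZ2025}, or relax the scalar equation and dissipate a modified energy~\cite{JZ2026,ZQW2024}.
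For the original scheme, possible failure of solvability is still listed as a drawback in~\cite{JZ2026}.

In this paper we keep the equations of the scheme and use only the freedom that they leave, namely the splitting and the predictor.
First, with the predictor $x_k$, we find a necessary and sufficient condition on $E$ for solvability with all $D$, $Q$, and $h$ (Theorem~\ref{thm:iff}).
Every quasiconcave $E$ satisfies it.
Without a condition of this kind, the set $\{S=0\}$ can be impassable, however small the steps are (Theorem~\ref{thm:local}).
Second, we show that every problem covered by the theorem of Onuma and Sato, with $V$ bounded below, has one fixed splitting for which the scheme is solvable at all steps and for all $h>0$.
The same holds for a family of second order predictors (Lemma~\ref{lem:shift} and Theorem~\ref{thm:global}).
Third, we prove convergence with no assumption on $S$.
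The order is $1/2$ for the predictor $x_k$, which is sharp, and $2$ for the most accurate predictor (Theorem~\ref{thm:rate} and Proposition~\ref{prop:sharp}).

Several ingredients have earlier origins.
Our existence proofs use the intermediate value theorem, as in~\cite{OS2021}.
The explicit treatment of a concave energy is the convex splitting idea~\cite{ES1993,E1998}, and shifting a quadratic term is the familiar stabilization technique~\cite{SY2010}.
There these devices give energy stability; here they give a root of the multiplier equation.
As in~\cite{CSW2024}, we locate that root from the value and slope of the scalar function at $1$.
Our setting is the finite-dimensional one of~\cite{OS2021}, and our predictors differ from the extrapolation used in~\cite{CLS2020,CSW2024}.

Section~\ref{sec:pre} recalls the scheme.
Section~\ref{sec:ex} contains the existence theorems, and Section~\ref{sec:cr} the error estimates.
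Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Lagrange multiplier approach}

The scheme of~\cite{CLS2020} determines $x_{k+1}\in\RR^n$ and $\eta_k\in\RR$ from
\begin{subequations}\label{eq:LM}
\begin{align}
 \frac{x_{k+1}-x_k}{h}&=-D\Bigl(Q\frac{x_{k+1}+x_k}{2}+\eta_k\nabla E(\xs)\Bigr),\label{eq:LM1}\\
 E(x_{k+1})-E(x_k)&=\eta_k\ip{\nabla E(\xs)}{x_{k+1}-x_k},\label{eq:LM2}
\end{align}
\end{subequations}
where the predictor $\xs$ is computed beforehand.
We call a function $L$-smooth if its gradient is $L$-Lipschitz.
Our starting point is the following result.

\begin{theorem}[Onuma and Sato~\cite{OS2021}]\label{thm:OS}
Let $E$ be $L$-smooth and $\xs=x_k$.
If $S(x_k)\neq0$, then \eqref{eq:LM} is solvable for all sufficiently small $h$.
\end{theorem}

Write $\omega_{\min}(B):=\min_{\norm{x}=1}\ip{x}{Bx}$ for a matrix $B$, and set
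\[
 M:=D^{-1},\qquad m:=\omega_{\min}(M)>0,\qquad A:=\frac1hM+\frac12Q,\qquad g:=\nabla E(\xs).
\]
In terms of $d=x_{k+1}-x_k$ and $\eta=\eta_k$, equation \eqref{eq:LM1} reads
\begin{equation}\label{eq:lin}
 Ad+Qx_k+\eta g=0 .
\end{equation}
We introduce the function
\begin{equation}\label{eq:Phi}
\begin{split}
 \Phi(d)&:=V(x_k+d)-V(x_k)+\frac1h\ip{d}{Md}\\
 &\phantom{:}=E(x_k+d)-E(x_k)+\ip{Qx_k+Ad}{d}.
\end{split}
\end{equation}
By the second expression, \eqref{eq:LM} is equivalent to \eqref{eq:lin} together with $\Phi(d)=0$.
By the first, every solution obeys the dissipation law of~\cite{CLS2020}:
\begin{equation}\label{eq:diss}
 V(x_{k+1})-V(x_k)=-\frac1h\ip{x_{k+1}-x_k}{M(x_{k+1}-x_k)} .
\end{equation}
If $V$ is bounded below, then for every $h>0$ the function $\Phi$ is coercive, that is, $\Phi(d)\to\infty$ as $\norm d\to\infty$.

\subsection{The scalar equation}

When $A$ is invertible, we put
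\[
 w:=-A^{-1}(Qx_k+g),\qquad q:=A^{-1}g .
\]
Then \eqref{eq:lin} gives $d=w-(\eta-1)q$, and $\eta_k$ is a root of
\[
 F(\eta):=\Phi(w-(\eta-1)q)=E(x_k+d)-E(x_k)-\eta\ip gd .
\]
Direct computation yields
\begin{equation}\label{eq:F1}
\begin{split}
 F(1)&=E(x_k+w)-E(x_k)-\ip gw,\\
 F'(1)&=-\ip gw-\ip{\nabla E(x_k+w)-g}{q}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:convex}
Let $E$ be $L$-smooth and $h(L-\omega_{\min}(Q))\le m$.
Then $A$ is invertible, $F$ is convex, and
\begin{equation}\label{eq:convex}
 F(1+\lambda)\ge F(1)+\lambda F'(1)+\frac{m}{2h}\lambda^2\norm q^2\qquad(\lambda\in\RR).
\end{equation}
\end{lemma}

\begin{proof}
We have $2\omega_{\min}(A)-L\ge 2m/h+\omega_{\min}(Q)-L\ge m/h$.
Hence $A$ is invertible and, by \eqref{eq:Phi}, $\Phi$ is $(m/h)$-strongly convex.
Restricting $\Phi$ to the line $w-\lambda q$ gives the claim.
\end{proof}

\section{Existence theorems}\label{sec:ex}

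In Section~\ref{sec:given} the splitting is given, and we determine when the restrictions in Theorem~\ref{thm:OS} can be dropped.
In Section~\ref{sec:concave} we choose the splitting and the predictor so that the scheme never breaks down.

\subsection{Existence results for a given splitting}\label{sec:given}

Throughout this subsection, $\xs=x_k$.
The relevant property of $E$ is that each noncritical point maximizes $E$ on the hyperplane tangent to its level set:
\begin{equation}\label{eq:T}
 \nabla E(x)\ne0,\quad \ip{\nabla E(x)}{d}=0\quad\Longrightarrow\quad E(x+d)\le E(x).
\end{equation}
Lemma~\ref{lem:suff} shows that \eqref{eq:T} is sufficient, and Lemma~\ref{lem:nec} that it is necessary.

\begin{lemma}\label{lem:suff}
Suppose that $E$ is differentiable and satisfies \eqref{eq:T}, that $\nabla E(x_k)\ne0$, and that $\Phi$ is coercive.
Then \eqref{eq:LM} has a solution.
If $\nabla V(x_k)\ne0$, it has a solution with $V(x_{k+1})<V(x_k)$.
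\end{lemma}

\begin{proof}
Let $d\ne0$ be orthogonal to $g$.
By \eqref{eq:T} and \eqref{eq:Phi},
\[
 \Phi(td)\le t\ip{Qx_k}{d}+t^2\ip{Ad}{d}.
\]
The left-hand side tends to $\infty$ as $t\to\pm\infty$, so $\ip{Ad}{d}>0$.
It follows that the linear map $(d,\eta)\mapsto(Ad+\eta g,\ip gd)$ on $\RR^{n+1}$ is injective, hence bijective.
Thus, for each $\tau\in\RR$, there is exactly one solution $(d_\tau,\eta_\tau)$ of \eqref{eq:lin} with $\ip{g}{d_\tau}=\tau$, and it is affine in $\tau$.

At $\tau=0$, equations \eqref{eq:lin}, \eqref{eq:Phi}, and \eqref{eq:T} give
\[
 \Phi(d_0)=E(x_k+d_0)-E(x_k)\le0 .
\]
Since $\norm{d_\tau}\ge|\tau|/\norm g$, we have $\Phi(d_\tau)\to\infty$ as $\tau\to\pm\infty$.
Therefore $\Phi(d_\tau)=0$ for some $\tau\ge0$.

For the last claim, by \eqref{eq:diss} we need a root with $d_\tau\ne0$.
If $d_0\ne0$, every root will do.
If $d_0=0$, then $d_\tau=\tau d_1$ and $\nabla V(x_k)=(1-\eta_0)g$.
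The derivative of $\Phi(d_\tau)$ at $\tau=0$ is then $1-\eta_0\ne0$.
Hence $\Phi(d_\tau)$ is negative on one side of $0$ and has a nonzero root on that side.
\end{proof}

\begin{lemma}\label{lem:nec}
Suppose that $E$ is $L$-smooth and violates \eqref{eq:T}, and let $h>0$.
Then there are symmetric positive definite matrices $D,Q$ and a point $x_k$ with $\nabla E(x_k)\neq0$ such that $V$ is strongly convex and \eqref{eq:LM} has no solution.
\end{lemma}

\begin{proof}
Let $W$ be the set of points $x$ at which \eqref{eq:T} fails for some $d$.
It is nonempty.
It is also open, since for $x'$ near $x$ we may project $d$ onto $\nabla E(x')^\perp$.

We claim that $\ip{x}{\nabla E(x)}\ne0$ for some $x\in W$.
Suppose not.
Take $x\in W$ with a corresponding $d$, and let
\[
 s_0:=\inf\{s\in(0,1]\mid tx\in W\text{ for all }t\in[s,1]\}<1 .
\]
For $s\in(s_0,1]$ and $z$ close to $x$, the segment from $sz$ to $z$ lies in $W$, so $E(sz)=E(z)$.
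Hence $E(sx)=E(x)$ and $s\nabla E(sx)=\nabla E(x)$.
By continuity these identities also hold for $s=s_0$, which forces $s_0>0$.
The vector $d+(1-s_0)x$ now shows that $s_0x\in W$.
As $W$ is open, this contradicts the definition of $s_0$.

We can therefore fix $x_k$ and $d$ with
\[
 \ip{g}{x_k}\ne0,\qquad \ip gd=0,\qquad \gamma:=E(x_k+d)-E(x_k)>0 .
\]
The vectors $d$ and $y:=x_k+d/2$ are linearly independent, so there is $b$ with $\ip bd>0>\ip by$.
Whenever $\ip ac>0$, the matrix $cc^\top/\ip ac+I-aa^\top/\norm a^2$ is symmetric positive definite and maps $a$ to $c$.
Thus there are symmetric positive definite $M_0,Q_0$ with $M_0d=hb$ and $Q_0y=-b$.
The matrix $A_0:=M_0/h+Q_0/2$ satisfies $A_0d+Q_0x_k=0$.

Take $D=(tM_0)^{-1}$ and $Q=tQ_0$ with $t>0$, and put $q_0:=A_0^{-1}g$.
For $\eta=tu$, the solution of \eqref{eq:lin} is $d-uq_0$.
By $L$-smoothness,
\begin{align*}
 F(tu)&=E(x_k+d-uq_0)-E(x_k)+tu^2\ip{g}{q_0}\\
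 &\ge\gamma-u\ip{\nabla E(x_k+d)}{q_0}+u^2\Bigl(t\ip g{q_0}-\frac L2\norm{q_0}^2\Bigr).
\end{align*}
Since $\gamma>0$ and $\ip g{q_0}>0$, the last expression is positive for all $u$ once $t$ is large.
For large $t$, the function $V$ is also strongly convex.
\end{proof}

The two lemmas together give the following characterization.

\begin{theorem}\label{thm:iff}
For an $L$-smooth function $E$, the following are equivalent.
\begin{enumerate}
\item[(i)] $E$ satisfies \eqref{eq:T}.
\item[(ii)] For every positive definite $D$, every symmetric $Q$ for which $V$ is bounded below, every $h>0$, and every $x_k$ with $\nabla E(x_k)\ne0$, the scheme \eqref{eq:LM} with $\xs=x_k$ has a solution.
\end{enumerate}
\end{theorem}

\begin{remark}
Every differentiable quasiconcave function satisfies \eqref{eq:T}.
Indeed, let $g=\nabla E(x)\neq0$, $\ip gd=0$, and $E(x+d)>E(x)$.
Then $E(x+d-\epsilon g)>E(x)$ for small $\epsilon>0$, and quasiconcavity gives $\ip{g}{d-\epsilon g}\ge0$, a contradiction.

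If $V$ is unbounded below, Lemma~\ref{lem:suff} still applies to an $L$-smooth $E$ whenever $h(L-\omega_{\min}(Q))<2m$, because $\Phi$ is then strongly convex.
This bound does not involve $x_k$.
\end{remark}

When \eqref{eq:T} fails, one might hope to get past the zeros of $S$ by reducing $h$.
Whether this works is decided by the sign of
\[
 K(x):=\ip{D\nabla V(x)}{\nabla^2E(x)D\nabla V(x)}.
\]

\begin{theorem}\label{thm:local}
Let $E\in C^2$ be $L$-smooth, and let $S(\bar x)=0$, $\nabla E(\bar x)\ne0$, and $K(\bar x)\ne0$.
There are a neighborhood $U$ of $\bar x$ and $h_0>0$ such that the following hold for all $x_k\in U$ and $0<h\le h_0$.
\begin{enumerate}
\item[(a)] If $K(\bar x)<0$, then \eqref{eq:LM} has exactly two solutions.
\item[(b)] If $K(\bar x)>0$, then every solution of \eqref{eq:LM} satisfies $S(x_k)S(x_{k+1})>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a closed ball $U$ around $\bar x$ on which $K$ and $\nabla E$ do not vanish.
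Below, $c$ and $C$ are positive constants independent of $x_k\in U$ and of small $h$.
From $A^{-1}=hD+O(h^2)$ we get $w=-hD\nabla V(x_k)+O(h^2)$ and $ch\le\norm q\le Ch$.
By \eqref{eq:F1},
\[
 F(1)=\frac{h^2}{2}\bigl(K(x_k)+o(1)\bigr),\qquad F'(1)=hS(x_k)+O(h^2)
\]
uniformly on $U$.
In case (a), $F(1)<0$, and Lemma~\ref{lem:convex} gives exactly two roots.

In case (b), $F(1)\ge ch^2$.
If $F(1+\lambda)=0$, then \eqref{eq:convex} implies
\[
 F'(1)^2\ge\frac{2m}{h}\norm q^2F(1)\ge ch^3,\qquad
 |\lambda|\le\frac{2h|F'(1)|}{m\norm q^2}\le C .
\]
For small $h$, the first inequality gives $|S(x_k)|\ge c\sqrt h$.
The second gives $\norm{x_{k+1}-x_k}\le Ch$.
Since $S$ is locally Lipschitz, $|S(x_{k+1})-S(x_k)|\le Ch<|S(x_k)|$.
\end{proof}

In case (b), no choice of small step sizes carries the numerical solution onto or across $\{S=0\}$ within $U$.
For example, let $x=(\xi,\zeta)$, $D=Q=I$, $E=\xi^2/2-\zeta$, and $x_0=(1,2)$.
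Along the flow, $K=4\xi^2>0$, and $S=2e^{-4t}-e^{-t}$ changes sign at $t=\frac13\log2$.
The scheme cannot follow the flow beyond this time, although $V$ is a strongly convex quadratic.

\subsection{Existence results for a concave splitting}\label{sec:concave}

Let $\Omega:=\{x\mid V(x)\le V(x_0)\}$.
By \eqref{eq:diss}, numerical solutions stay in $\Omega$.

\begin{assumption}\label{ass:1}
$V$ is bounded below, $E$ is concave and $L$-smooth, and every $x\in\Omega$ with $\nabla E(x)=0$ satisfies $\nabla V(x)=0$.
\end{assumption}

The next lemma shows that this is a choice of splitting rather than a restriction on the problem.

\begin{lemma}\label{lem:shift}
Let $V(x)=\frac12\ip x{Q_0x}+E_0(x)$ be bounded below, with $Q_0$ symmetric and $E_0$ being $L_0$-smooth.
Let $s>L_0$ and $Q:=Q_0+sI$.
Then there is $z\in\RR^n$ such that
\[
 E(x):=V(x)-\tfrac12\ip{x-z}{Q(x-z)}
\]
is $(s-L_0)$-strongly concave and satisfies Assumption~\ref{ass:1} with $L=s+L_0$.
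If $\nabla E_0(0)=0$, one can take $z=0$.
\end{lemma}

\begin{proof}
For any $z$, the function $E$ differs from $E_0-\frac s2\norm\cdot^2$ by an affine function.
This gives smoothness and strong concavity.
As $V$ is bounded below, $Q$ must then be positive definite.

Choose $y$ with $\nabla V(y)=0$ or $y\notin\Omega$.
Such a point exists, because $x_0$ maximizes $V$ if $\Omega=\RR^n$.
If $\nabla E_0(0)=0$, take $y=0$.
For $z:=y-Q^{-1}\nabla V(y)$ we have $\nabla E(y)=0$, and by strong concavity $E$ has no other critical point.
\end{proof}

Moving the origin to $z$ puts this splitting in the form \eqref{eq:split}.
It depends on neither $h$ nor $k$.

From now on, Assumption~\ref{ass:1} is in force.
Since $\frac12\ip x{Qx}\ge\inf V-E(0)-\ip{\nabla E(0)}{x}$ for all $x$, the matrix $Q$ is positive semidefinite.
Hence
\begin{equation}\label{eq:Ainv}
 \norm{A^{-1}}\le h/m\qquad\text{for all }h>0 .
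\end{equation}

An arbitrary predictor cannot be allowed.
For instance, if $x_k$ minimizes $V$, then \eqref{eq:diss} forces $d=0$, and \eqref{eq:lin} requires $\nabla E(x_k)$ to be a multiple of $\nabla E(\xs)$.
We call a predictor \emph{admissible} if either $F(1)=0$, or $F(1)<0$ and $g\ne0$.

\begin{lemma}\label{lem:adm}
For an admissible predictor, $F$ has roots $\eta^-\le1\le\eta^+$.
The predictor $\xs=x_k$ is admissible for all $x_k\in\Omega$ and $h>0$.
\end{lemma}

\begin{proof}
If $F(1)=0$, take $\eta^\pm=1$.
Otherwise $F(1)<0$ and $q\ne0$, so $F(\eta)\to\infty$ as $\eta\to\pm\infty$ by coercivity of $\Phi$.
This proves the first claim.
For $\xs=x_k$, concavity and \eqref{eq:F1} give $F(1)\le0$.
If in addition $g=0$, then $\nabla V(x_k)=0$ by Assumption~\ref{ass:1}, so $w=0$ and $F(1)=0$.
\end{proof}

For second order accuracy, we need an admissible predictor near the midpoint of the step.
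We seek it in the form $x_k+\theta v$, where
\[
 v:=-A^{-1}\nabla V(x_k).
\]
The corresponding values of $g$, $w$, and $F(1)$ are
\begin{gather*}
 g(\theta):=\nabla E(x_k+\theta v),\qquad w(\theta):=-A^{-1}(Qx_k+g(\theta)),\\
 \psi(\theta):=E(x_k+w(\theta))-E(x_k)-\ip{g(\theta)}{w(\theta)}.
\end{gather*}
Note that $w(0)=v$.
The following algorithm reduces $|\psi|$ by a fixed number of chord steps, and then overshoots on purpose to obtain the right sign.

\begin{algo}\label{alg}
Fix $j\in\{0,1,2,3\}$. Given $x_k$, do the following.
\begin{enumerate}
\item Compute $v$. If $j=0$ or $v=0$, set $\theta:=0$ and go to (4).
\item Set $\kappa:=\ip{\nabla E(x_k)-\nabla E(x_k+v)}{v}$ and $\theta_1:=1/2$. For $1\le i<j$, set $\theta_{i+1}:=\theta_i-\psi(\theta_i)/\kappa$.
\item Let $\theta$ be the first of the numbers
\[
 \theta_j-2|\psi(\theta_j)|/\kappa,\qquad \theta_j-3|\psi(\theta_j)|/\kappa,\qquad 0
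\]
for which $x_k+\theta v$ is admissible.
\item Solve \eqref{eq:LM} with $\xs:=x_k+\theta v$, taking a root $\eta_k$ closest to $1$.
\end{enumerate}
\end{algo}

For $j=0$ this is the scheme studied in~\cite{OS2021}, with the choice of root recommended there.
For $j\ge1$, a step requires at most $j+4$ linear solves with the constant matrix $A$, and still only one scalar nonlinear equation.
Adjusting a scalar parameter according to an energy defect is also the idea behind relaxation and supplementary variable methods~\cite{GHW2021,K2019}, and iterated predictors are combined with Lagrange multipliers in~\cite{BW2026}.
What matters here is the one-sided condition $\psi\le0$.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:1} hold, and let $E$ be strongly concave if $j\ge1$.
Then, for every $h>0$, Algorithm~\ref{alg} produces an infinite sequence $\{x_k\}_{k=0}^\infty$ that satisfies \eqref{eq:LM} and \eqref{eq:diss} at every step.
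\end{theorem}

\begin{proof}
Let $x_k\in\Omega$.
If step (2) is reached, then $\kappa>0$ by strong concavity.
By Lemma~\ref{lem:adm}, the value $\theta=0$ gives an admissible predictor.
So the predictor in step (4) is always admissible, and the roots of $F$ form a nonempty closed set.
By \eqref{eq:diss}, $x_{k+1}\in\Omega$, and the theorem follows by induction.
\end{proof}

\begin{remark}
The global Lipschitz condition excludes polynomial potentials such as the double well, but it is not needed if $\Omega$ is bounded and $\nabla V$ is locally Lipschitz.
Take a smooth compactly supported $\chi:\RR^n\to[0,1]$ equal to $1$ near $\Omega$.
The function $\chi V+(1-\chi)(V(x_0)+1)$ is bounded, has a Lipschitz gradient, has the same set $\Omega$, and equals $V$ near $\Omega$.
Lemma~\ref{lem:shift} and Theorem~\ref{thm:global} apply to it, and the iterates satisfy \eqref{eq:diss} for $V$ itself.
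For $j=0$, the equations \eqref{eq:LM} involve only points of $\Omega$, so the cutoff does not appear in them.
\end{remark}

\section{Convergence rates}\label{sec:cr}

Near a zero of $S$, the two roots of $F$ nearly coincide, so we do not rely on a Lipschitz dependence of $\eta_k$ on $x_k$.
Instead, we regard
\[
 \delta_k:=x_{k+1}-x_k-w=-(\eta_k-1)q
\]
as a perturbation of the semi-implicit step $w$ and bound it directly.
For $j\ge1$ we use one more assumption.
The splitting of Lemma~\ref{lem:shift} satisfies it whenever $\nabla^2E_0$ is Lipschitz.

\begin{assumption}\label{ass:2}
$E\in C^2$ is $\sigma$-strongly concave with $\sigma>0$, and $\nabla^2E$ is $H$-Lipschitz.
\end{assumption}

In this section, $\{x_k\}$ is generated by Algorithm~\ref{alg}, and Assumption~\ref{ass:2} holds if $j\geq1$.
We put $\Delta:=V(x_0)-\inf V$ and suppose that
\begin{equation}\label{eq:h}
 \ell:=\frac{Lh}{m}\le\frac1{50},\qquad\text{and, if }j\ge1,\qquad
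 2L\ell+H\sqrt{\frac{h\Delta}{m}}\le\frac\sigma6 .
\end{equation}
These conditions involve neither $S$ nor $\norm Q$.

\subsection{Estimates for a single step}

Write $v_k$ for the vector $v$ at step $k$.
Concavity gives $\Phi(v_k)=\psi(0)\le0$, so $\norm{v_k}^2\le h\Delta/m$ by \eqref{eq:Phi}.
For $j\geq1$, it follows that
\[
 \rho_k:=\frac{2L\ell+H\norm{v_k}}{\sigma}\le\frac16 .
\]
For $j=0$, we read $\rho_k^{\,j}$ as $1$.

\begin{lemma}\label{lem:pred}
The number $\theta$ selected at step $k$ lies in $[0,1]$, and
\[
 |F(1)|=|\psi(\theta)|\le5L\rho_k^{\,j}\norm{v_k}^2 .
\]
If $j\ge1$ and $v_k\ne0$, then $|\theta-\frac12|\le3\rho_k$.
\end{lemma}

\begin{proof}
We write $v$ and $\rho$ for $v_k$ and $\rho_k$.
If $j=0$ or $v=0$, the claim follows from $|\psi(0)|\le\frac L2\norm v^2$.
Let $j\ge1$ and $v\ne0$.
For $t\in[0,1]$, the bound \eqref{eq:Ainv} gives
\[
 \norm{g'(t)}\le L\norm v,\qquad \norm{w'(t)}\le\ell\norm v,\qquad \norm{w(t)-v}\le\ell t\norm v .
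\]
In particular $\norm{w(t)-tv}\le\norm v$.
Therefore the quantity
\[
 \psi'(t)+\ip{g'(t)}{v}=\ip{\nabla E(x_k+w(t))-g(t)}{w'(t)}-\ip{g'(t)}{w(t)-v}
\]
has absolute value at most $2L\ell\norm v^2$.
Since $\kappa=-\int_0^1\ip{g'(t)}v\,\rd t$, we also have
\[
 \sigma\norm v^2\le\kappa\le L\norm v^2,\qquad |\ip{g'(t)}{v}+\kappa|\le H\norm v^3 .
\]
Combining these bounds, we obtain
\begin{equation}\label{eq:slope}
 |\psi'(t)-\kappa|\le\rho\kappa\qquad(0\le t\le1).
\end{equation}
Taylor's formula $\psi(0)=\int_0^1(1-t)\ip{g'(t)}v\,\rd t$ shows that $|\psi(0)+\kappa/2|\le\rho\kappa/2$.
Integrating \eqref{eq:slope} over $[0,\frac12]$ then yields $|\psi(\theta_1)|\le\rho\kappa$.

By \eqref{eq:slope} and the mean value theorem, a chord step within $[0,1]$ multiplies $|\psi|$ by at most $\rho$.
Hence, by induction,
\[
 |\psi(\theta_i)|\le\rho^i\kappa,\qquad \Bigl|\theta_i-\frac12\Bigr|\le\sum_{r=1}^{i-1}\rho^r\qquad(1\le i\le j).
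\]
The first two candidates in step (3) thus lie within $\sum_{r=1}^{j-1}\rho^r+3\rho^j\le3\rho\le\frac12$ of $\frac12$.
By \eqref{eq:slope} again, at either of them
\[
 -\tfrac92|\psi(\theta_j)|\le\psi\le-\tfrac23|\psi(\theta_j)| .
\]
If $\psi(\theta_j)=0$, the first candidate is admissible.
Otherwise the two candidates are distinct, and $\psi<0$ at both.
Since $t\mapsto g(t)$ is injective by strong concavity, at least one of them is admissible.
In either case $\theta$ is one of the first two candidates, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:delta}
At every step,
\begin{equation}\label{eq:root}
 |\eta_k-1|\,|F'(1)|+\frac m{2h}\norm{\delta_k}^2\le|F(1)| .
\end{equation}
Consequently,
\begin{equation}\label{eq:delta}
 \norm{\delta_k}^2\le10\ell\rho_k^{\,j}\norm{v_k}^2,\qquad
 \sum_{k=0}^\infty\norm{v_k}^2\le\frac{4h\Delta}{m}.
\end{equation}
\end{lemma}

\begin{proof}
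By Lemma~\ref{lem:adm}, there is a root $1+\lambda$ with $\lambda F'(1)\ge0$.
For this root, \eqref{eq:convex} gives $|\lambda||F'(1)|+\frac m{2h}\lambda^2\norm q^2\le|F(1)|$.
Since $|\eta_k-1|\le|\lambda|$, we obtain \eqref{eq:root}.
Lemma~\ref{lem:pred} then gives the first bound in \eqref{eq:delta}.
Moreover,
\[
 \norm{x_{k+1}-x_k-v_k}\le\norm{w-v_k}+\norm{\delta_k}\le(\ell+\sqrt{10\ell})\norm{v_k}\le\tfrac12\norm{v_k}.
\]
Hence \eqref{eq:diss} implies
\[
 \norm{v_k}^2\le4\norm{x_{k+1}-x_k}^2\le\frac{4h}{m}\bigl(V(x_k)-V(x_{k+1})\bigr),
\]
and summation over $k$ completes the proof.
\end{proof}

\subsection{Error estimates for arbitrary trajectories}

Fix $T\ge h$ and let $N:=\lfloor T/h\rfloor$.
Put $p:=1$ for $j=0$ and $p:=2$ for $j\ge1$.
Under our assumptions, the derivatives of the exact solution $x(t)$ of orders $1,\dots,p+1$ are essentially bounded on $[0,T]$, say by $B$.
Let $\Gamma$ be a bound for $\norm{R^k}$, $0\le k\le N$, where
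\[
 R:=I-A^{-1}Q=\Bigl(I+\frac h2DQ\Bigr)^{-1}\Bigl(I-\frac h2DQ\Bigr).
\]
By \eqref{eq:Ainv}, one can always take $\Gamma=\exp(T\norm Q/m)$.
If $D$ is symmetric, one can take $\Gamma=(\norm D\norm M)^{1/2}$, which is independent of $Q$.
Indeed, $D^{-1/2}RD^{1/2}$ is then a contraction, because $D^{1/2}QD^{1/2}$ is symmetric positive semidefinite.

In this subsection, $C$ denotes constants depending only on $L$, $m$, $\norm M$, $\Delta$, $T$, $B$, $\Gamma$ and, if $j\ge1$, on $\sigma$ and $H$.
We write $y_k:=x(kh)$ and $e_k:=x_k-y_k$.

\begin{lemma}\label{lem:stab}
We have $\norm{v_k}\le C(h+\norm{e_k})$ for $k<N$, and
\[
 \max_{k\le N}\norm{e_k}\le C\Bigl(h^p+\sum_{k<N}\norm{\delta_k}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\bar y_k:=(y_k+y_{k+1})/2$ and $r_k:=A(y_{k+1}-y_k)+Qy_k+\nabla E(\bar y_k)$.
Using \eqref{eq:GF} at both ends of the step to eliminate $Q$, we find
\begin{align*}
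 r_k&=M\Bigl(\frac{y_{k+1}-y_k}{h}-\frac{\dot x(kh)+\dot x(kh+h)}{2}\Bigr)\\
 &\quad+\nabla E(\bar y_k)-\frac{\nabla E(y_k)+\nabla E(y_{k+1})}{2}.
\end{align*}
Taylor expansion gives $\norm{r_k}\le Ch^p$.
The definitions of $w$ and $v_k$ yield
\begin{align}
 e_{k+1}&=Re_k-A^{-1}\bigl(\nabla E(\xs)-\nabla E(\bar y_k)+r_k\bigr)+\delta_k,\label{eq:err}\\
 v_k-(y_{k+1}-y_k)&=(R-I)e_k-A^{-1}\bigl(\nabla E(x_k)-\nabla E(\bar y_k)+r_k\bigr).\label{eq:verr}
\end{align}
The right-hand side of \eqref{eq:verr} has norm at most $C(\norm{e_k}+h^2)$, which proves the first claim.
Next, we have
\begin{equation}\label{eq:perr}
 \norm{\xs-\bar y_k}\le C\bigl(\norm{e_k}+h^p+\norm{v_k}^2\bigr).
\end{equation}
This is immediate for $j=0$.
For $j\ge1$, it follows from \eqref{eq:verr}, Lemma~\ref{lem:pred}, and
\[
 \xs-\bar y_k=e_k+\tfrac12\bigl(v_k-(y_{k+1}-y_k)\bigr)+\bigl(\theta-\tfrac12\bigr)v_k .
\]
Iterating \eqref{eq:err} from $e_0=0$ and using \eqref{eq:Ainv} and \eqref{eq:perr}, we get
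\[
 \norm{e_k}\le Ch\sum_{i<k}\bigl(\norm{e_i}+h^p+\norm{v_i}^2\bigr)+\Gamma\sum_{i<k}\norm{\delta_i}.
\]
By \eqref{eq:delta}, $h\sum_i\norm{v_i}^2\le Ch^2$.
The discrete Gronwall inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $j\in\{0,1,2,3\}$.
Suppose that Assumption~\ref{ass:1} and \eqref{eq:h} hold, as well as Assumption~\ref{ass:2} if $j\ge1$.
Then the sequence generated by Algorithm~\ref{alg} satisfies
\[
 \max_{0\le kh\le T}\norm{x_k-x(kh)}\le Ch^{(j+1)/2}.
\]
In particular, for $j=3$ the scheme is of second order, whether or not $S$ vanishes along the trajectory.
\end{theorem}

\begin{proof}
Put $a_k:=h+\norm{v_k}$ and $r:=1+j/2$.
By \eqref{eq:delta},
\[
 \norm{\delta_k}\le C\sqrt h\,a_k^{r},\qquad \sum_{k<N}a_k^2\le Ch .
\]
For $j\le2$, H\"older's inequality gives
\[
 \sum_{k<N}\norm{\delta_k}\le C\sqrt h\,N^{1-r/2}\Bigl(\sum_{k<N}a_k^2\Bigr)^{r/2}\le Ch^{r-1/2}=Ch^{(j+1)/2},
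\]
and Lemma~\ref{lem:stab} proves the claim.

Let $j=3$.
Since $\rho_k^3\le\rho_k^2$, the argument for $j=2$ shows that $\norm{e_k}\le Ch^{3/2}$.
Hence $a_k\le Ch$ by the first part of Lemma~\ref{lem:stab}, and so $\norm{\delta_k}\le Ch^3$.
The second part of that lemma now gives $\norm{e_k}\le Ch^2$.
\end{proof}

For the predictor $x_k$, the loss of half an order is not an artifact of the proof.

\begin{proposition}\label{prop:sharp}
Let $x=(\xi,\zeta)\in\RR^2$, $D=I$, $Q=2I$, $E=\zeta-\xi^2/2$, and $j=0$.
There are $c_0>0$ and a bounded family of initial values $x_0=x_0(h)$ such that, for $h=1/N$ with $N$ large,
\[
 \max_{k\le N}\norm{x_k-x(kh)}\ge c_0\sqrt h .
\]
\end{proposition}

\begin{proof}
Here $V=\xi^2/2+\zeta^2+\zeta$ and $\nabla E$ never vanishes, so Assumption~\ref{ass:1} holds.
Moreover, $S=2E+1$, and the flow satisfies $\dot\xi=-\xi$ and $\dot S=-2S$.
Put $\beta:=h/(1+h)$ and $S_k:=S(x_k)$.
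Then $A^{-1}=\beta I$, and
\[
 \frac{F(1+\lambda)}{\beta}=\Bigl(1+\xi_k^2-\frac\beta2\xi_k^2\Bigr)\lambda^2+(S_k+\beta\xi_k^2)\lambda-\frac\beta2\xi_k^2 .
\]
Suppose that $\frac14\le\xi_k\le2$, $0\le S_k\le\sqrt h$, and $h<1$.
The two roots of this quadratic have opposite signs and a negative sum, so $\lambda=\eta_k-1$ is the positive one.
The quadratic formula gives $\lambda\ge c\sqrt h$ with an absolute constant $c\in(0,1)$.
By \eqref{eq:LM2},
\[
 S_{k+1}-S_k=-2\beta(1+\lambda)\bigl(S_k+\lambda(1+\xi_k^2)\bigr)\le-2\beta c\sqrt h .
\]

Choose $x_0$ with $\xi_0=1$ and $S_0=c\sqrt h$.
The constant in Theorem~\ref{thm:rate} with $T=1$ is uniform for these data.
Hence, for small $h$, the points $x_0,\dots,x_N$ stay in a fixed bounded set and satisfy $\frac14\le\xi_k\le2$.
If $S_k\ge0$ for all $k\le N$, then $S_N\le c\sqrt h(1-2\beta N)<0$, a contradiction.
So $S_k<0$ for some $k\le N$, whereas $S(x(kh))\ge ce^{-2}\sqrt h$.
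Since $S$ is Lipschitz on bounded sets, the claim follows.
\end{proof}

\subsection{Trajectories with simple zeros}

If $S(x(t))$ has only simple zeros, the two cheapest predictors lose at most a logarithmic factor.

\begin{theorem}\label{thm:log}
In the setting of Theorem~\ref{thm:rate}, let $j\in\{0,1\}$.
Suppose that $|S(x(t))|\ge c\min_i|t-t_i|$ on $[0,T]$ for some $c>0$ and finitely many $t_i\in[0,T]$.
Then, as $h\to0$,
\[
 \max_{0\le kh\le T}\norm{x_k-x(kh)}=O\bigl(h^{j+1}\log(1/h)\bigr).
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on all data except $h$ and $k$.
Let $\epsilon:=h^{(j+1)/2}$, so that $h^p=\epsilon^2$ and $h\le\epsilon$ for $h\le1$.
By Theorem~\ref{thm:rate}, $\norm{e_k}\le C\epsilon$.
In particular the $x_k$ are bounded, and
\[
 \norm{v_k}+\norm q\le Ch,\qquad g=\nabla E(x_k)+O(h),\qquad w=-hD\nabla V(x_k)+O(h^2).
\]
Lemma~\ref{lem:pred} and \eqref{eq:F1} therefore give
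\[
 |F(1)|\le Ch\epsilon^2,\qquad |F'(1)-hS(y_k)|\le C_1h\epsilon
\]
with some constant $C_1$.
The second term in \eqref{eq:root} shows that $\norm{\delta_k}\le Ch\epsilon$ for all $k<N$.
If $|S(y_k)|\ge2C_1\epsilon$, the first term shows that $\norm{\delta_k}=|\eta_k-1|\norm q\le Ch\epsilon^2/|S(y_k)|$.
Together, these bounds imply
\[
 \sum_{k<N}\norm{\delta_k}\le C\epsilon^2\sum_{k<N}\frac{h}{|S(y_k)|+\epsilon}
 \le C\epsilon^2\sum_i\sum_{k<N}\frac{h}{c|kh-t_i|+\epsilon}\le C\epsilon^2\log\frac1h .
\]
The theorem follows from Lemma~\ref{lem:stab}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have characterized the nonlinear energies for which the Lagrange multiplier scheme with the predictor $x_k$ is unconditionally solvable.
For an energy that is bounded below and has a Lipschitz gradient, one change of the splitting removes both the step size restriction and the condition $S\ne0$ from the existence theorem of Onuma and Sato.
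With a Lipschitz Hessian and a suitable explicit predictor, the same equations are solvable for every $h$, satisfy the discrete dissipation law for the original energy, and converge with order two.

Some questions remain open.
We have proved sharpness of the reduced order in Theorem~\ref{thm:rate} only for $j=0$, so a cheaper predictor may already give second order in general.
Our results do not cover the extrapolation $(3x_k-x_{k-1})/2$ at steps where it is not admissible.
Finally, although the existence theorems apply in any dimension, constants such as $m$ and $H$ in the error estimates may depend on the mesh when \eqref{eq:GF} comes from a partial differential equation.
Mesh-independent bounds would require norms adapted to that equation.

\end{document}
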